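# Tracing a real solution curve of a polynomial system without curve-jumping, in time quadratic in the Bézout number

Claude

*Autonomous unpublished manuscript*

**Abstract** Continuation methods avoid curve-jumping by shortening the step where solution curves are close together or turn sharply. For a polynomial system with Bézout number $D$, the resulting number of steps can be exponential in $D$. We present a Taylor predictor in an exponential parameter, whose centre is chosen by solving a univariate polynomial inequality. For any $n$ integer polynomials in $n+1$ unknowns, the resulting Las Vegas method traces the curve of regular real zeros through a given algebraic point, and decides whether a second such point lies on it. The method does not pass through singular points. Up to factors polynomial in the input size and the degrees, it takes at most $D$ steps and an expected $D^2$ bit operations, whatever the granularity or the conditioning of the curve. The total degree of the output arcs is linear in $D$, which is optimal. To our knowledge, the best previous bound for the connectivity problem, obtained by elimination, has order $D^6$.

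**Keywords** Continuation method · Curve-jumping · Real algebraic curve · Bit complexity · Hyperbolic metric

**Mathematics Subject Classification** 65H20 · 65Y20 · 14Q05 · 68W30

## 1 Introduction

Consider a system
$$F(u)=0,\qquad F:\mathbf R^{n+1}\to\mathbf R^n .$$
A zero is *regular* if $F'$ has rank $n$ there, and a *solution curve* is a connected component of the set of regular real zeros. If zero is a regular value of $F$, the solution curves are the components of $F^{-1}(0)$. The task of continuation [1] is to follow the curve through an initial point $u^0$, never passing to another curve, and to find out whether it reaches a target point $u^*$.

Yu, Yu and Dong [23] singled out two obstacles to this task: curves that run close together, and sharp turns. Their sphere corrector cannot jump if the steplength is below the *granularity* of the curve. This leaves open how much the two obstacles must cost. We study that question under the following assumptions:

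- $F_1,\dots,F_n$ are integer polynomials of degrees $d_i\ge1$, and $D=d_1\cdots d_n$.
- The integer $N\ge2$ bounds $n$, the degrees, the number of monomials and the bitsize of the coefficients.
- The points $u^0,u^*$ are *admissible*. That is, each is a regular real zero at which some integer polynomial of degree and bitsize at most $N$ vanishes, without vanishing on the whole solution curve. Approximations of the two points are supplied on request.

For instance, a point where a solution curve crosses the hyperplane $u_0=0$ or $u_0=1$ is admissible. The zero set may be unbounded, and may have singular points or components of higher dimension.

The available methods are of three kinds.

1. **Predictor-corrector methods of fixed order**

   Their steps are limited by the granularity [23] or by a condition number. The known bounds count steps by a condition-weighted length [2, 16, 21]. Implementations based on interval arithmetic are given in [9, 12]. However, two curves can stay at distance $2^{-D/4}$ along their whole length (Example 1), and bounds of this kind are then exponential in $D$.

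2. **Series predictors**

   Taylor models [12, 13] and Padé approximants [22] allow longer steps. A Taylor step is limited by the nearest complex singularity, so it approaches a corner of size $2^{-b}$ by only a bounded number of bits at a time. Endgames [18] avoid this by a change of parameter, but they require the singular parameter value to be known.

3. **Elimination methods**

   Given a rational parametrization of degree $\delta$ and bitsize $\tau$ in generic coordinates, Islam, Poteaux and Prébet [14] answer connectivity queries in $\tilde O(\delta^6+\delta^5\tau)$ bit operations. This matches the bound for plane curves [11, 17]; see also [20]. These methods treat all components and singular points, which we do not. In general $\delta=D$.

We show that continuation solves the problem in an expected $D^2N^{O(1)}$ bit operations. For $n$ quadratic equations, the exponential factor drops from $64^n$ to $4^n$. The number of steps is at most $DN^{O(1)}$, and so is the bit cost on a closed curve with condition number at most $2^{N^{O(1)}}$. The gain concerns systems with many equations, where $D$ is much larger than $N$.

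The proof has two parts. The first is a predictor that crosses any segment of bounded length in a suitable hyperbolic metric on the complex curve in few steps, without knowing that metric. The second is an arithmetic estimate showing that the part of the curve which needs $q$ bits of precision is covered by only about $D/q$ such segments. The use of hyperbolic geometry and logarithmic charts follows the spirit of Binyamini and Novikov [5]. Amortizing precision over algebraic points is a standard idea for plane curves [11, 17].

Section 2 presents the method and proves the main result, Theorem 1. Section 3 gives two examples.

## 2 A robust predictor strategy: exponential predictor

### 2.1 The method

We write $a\lesssim b$ for $a\le N^{O(1)}b$. The norm $\|\cdot\|$ is the maximum norm, and $\log$ has base 2. Note that $\log D\lesssim1$.

We first move the problem to the unit sphere. Let $F_i^h$ be the homogenization of $F_i$ with a new variable $u_{n+1}$, and replace $F$ by
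$$\bigl(u_{n+1}^2F_1^h,\ F_2^h,\ \dots,\ F_n^h,\ \|u\|_2^2-1\bigr).$$
All zeros on the equator are singular. Hence $u\mapsto(u,1)/\|(u,1)\|_2$ maps the old solution curves onto the new ones in the upper hemisphere. Admissibility is preserved, and $D$ and $N$ grow by constant factors. We keep the names $F,n,D,N$. From now on, **all real zeros satisfy $\|u\|\le1$**, and distances refer to this normalization. Let $C$ be the solution curve through $u^0$.

Let $V=(V_0,\dots,V_n)$ be the vector of signed maximal minors of $F'$. It is tangent to the zero set at each regular zero. Put $K=2^{N^c}$, with $c$ a large absolute integer. On the complex polydisc $\|u\|\le3$, the number $K$ bounds $F$, $V$, their first two derivatives, and the adjugates of the $n\times n$ submatrices of $F'$, in both the maximum and the Euclidean norm. It also bounds $n+1$ and the sum of the absolute values of the coefficients of each $F_i$ and $V_i$. The logarithmic condition number is
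$$\lambda(u)=\log\frac{4K}{\|V(u)\|_2}\ \ge2 .$$

A step starts at an exact point $u\in C$, which is known through approximations. We choose $i$ with $|V_i(u)|\ge\|V(u)\|/2$ and put $t=\pm u_i$, with the sign for which $t$ increases in the tracing direction. Let $t_0$ be the value of $t$ at $u$, let $x$ denote the other coordinates, and put $J=\det F_x=\pm V_i$. We choose a power of two $M$ and an order $p$ with
$$8K\,4^{\lambda(u)}\le M\le32K\,4^{\lambda(u)},\qquad p=50N^2\log M. \tag{1}$$
Since $|J(u)|\ge2K2^{-\lambda(u)}/\sqrt{n+1}$, we have
$$(K/|J(u)|)^2\le M,\qquad |J(u)|\ge2/M. \tag{2}$$
Near $u$ the curve is a graph $x(t)$. Put
$$w(t)=\bigl(t,\ x(t),\ 1/J(t,x(t))\bigr),\qquad E_A(z)=\frac{e^{Az}-1}{A}.$$

**Definition 1** A pair $(A,\kappa)$ with $A\neq0$ and $\kappa\ge0$ is *$B$-tame* if the coefficients of $z^0,\dots,z^p$ in $w(t_0+\kappa E_A(z))$ have norm at most $B$. The *exponential predictor* is the polynomial arc $P(z)$, $0\le z\le1/4$, obtained by truncating the components $(t,x)$ of this series at order $p$.

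For $A<0$, the predictor reduces the distance to the centre $t_0+\kappa/|A|$ by the factor $e^{-|A|/4}$. It can therefore go deep into a corner in one step, if $\kappa$ locates the corner accurately. Lemma 5 finds such a $\kappa$ from the Taylor coefficients at $u$.

The algorithm uses a threshold $\Delta=DN^{c_1}$, fixed after Lemma 7. It also uses a *test with tolerance $\varepsilon$* for a given point, provided by Lemma 4. The test succeeds if the point is within $\varepsilon$ of the printed arc, and fails if its distance exceeds $M\varepsilon$.

**Algorithm 1: Exponential Predictor-Corrector Method**

**input** The system $F$ and the admissible points $u^0,u^*$.

**begin** Set $u=u^0$ and choose a direction.

**repeat**

- *Order selection.* Compute $\lambda(u)$ to within $1/4$. If the result exceeds $\Delta+1$, stop. Otherwise choose $t,M,p$ as above.
- *Predictor step.* For each $A\in\{\pm1,\pm2,\pm4,\dots\}$ with $|A|\le p$, find $\kappa_A$ such that
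  $$(A,\kappa_A)\text{ is }M^2\text{-tame},\qquad \kappa_A\ge\kappa\ \text{ whenever }(A,\kappa)\text{ is }M\text{-tame}. \tag{3}$$
- *Steplength selection.* Put $t_A=t_0+\kappa_AE_A(1/4)$. Choose $A$ and a dyadic number $t^+$ with $\max_{A'}t_{A'}\le t^+\le t_A+M^{-60}$. Print a dyadic polynomial arc $\hat P$ within $M^{-60}$ of the predictor for $(A,\kappa_A)$.
- *Tests.* Test $u^*$ with tolerance $M^{-30}$, and on success report that $u^*\in C$. Except in the first step, test $u^0$ with tolerance $M^{-50}$, and on success report that $C$ is closed and stop.
- *Corrector step.* Replace $u$ by the zero $u^+$ to which Newton's method on the hyperplane $t=t^+$ converges from $\hat P(1/4)$.

**until** stopped.

If $C$ was not reported closed, make a second run in the opposite direction. If no test of $u^*$ succeeded, report that $u^*\notin C$.

The points at which a step is made are called *nodes*. They satisfy $\lambda\le\Delta+2$, so $\log p\lesssim1$.

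### 2.2 Correctness and cost of one step

**Lemma 1** *Let $v=(t_v,x_v)$ be real, with $\|v\|\le2$, $|J(v)|\ge1/M$ and $\|F(v)\|\le M^{-6}$, where $M\ge8K$. In the complex box $|t-t_v|\le M^{-6}$, $\|x-x_v\|\le M^{-3}$, we have $|J|\ge|J(v)|/2$. The zeros of $F$ in this box form the graph of a holomorphic function $x(t)$, which is real for real $t$ and satisfies*
$$\|x(t)-x_v\|\le M^2\|F(v)\|+M^3|t-t_v|. \tag{4}$$

*Proof* We have $\|F_x(v)^{-1}\|\le KM$. In the box, the map $x\mapsto x-F_x(v)^{-1}F(t,x)$ has Lipschitz constant at most $K^2M^{-2}\le1/64$. It moves $x_v$ by at most $KM(\|F(v)\|+K|t-t_v|)\le M^{-3}/32$. The contraction principle gives $x(t)$ and (4). Finally, $J$ differs from $J(v)$ by at most $KM^{-3}\le1/(2M)$. □

At a node, Lemma 1 and (2) give $\|w(t)\|\le M$ for $|t-t_0|\le M^{-6}$. By Cauchy's estimate, $(1,M^{-6}/2)$ is $M$-tame. Therefore (3) implies
$$t^+-t_0\ge M^{-7}. \tag{5}$$

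**Lemma 2** *In every step, $u^+$ lies on $C$. The piece of $C$ from $u$ to $u^+$ is a graph over $[t_0,t^+]$, within Fréchet distance $M^{-50}$ of $\hat P$. Moreover, Lemma 1 with $M^3$ in place of $M$ applies at each $P(z)$, and the real points of the resulting graph lie on $C$.*

*Proof* Let $Y$ be the truncation of the last component of the series. By tameness, $P$ and $Y$ are bounded by $2M^2$ on $|z|\le1/2$. On this disc, the polynomials $F(P)$ and $YJ(P)-1$ are bounded by $2K(2M^2)^{N^2+1}\le M^{4N^2}$. They vanish to order $p+1$ at $0$. By the Schwarz lemma they are at most $2^{-p}M^{4N^2}\le M^{-60}$ for $|z|\le1/4$. In particular, $|J(P(z))|\ge M^{-3}$ there.

Put $t(z)=t_0+\kappa_AE_A(z)$. Tameness gives $\kappa_A\le M^2$. Since $|A|\le p$, the $t$-component of $P(z)$ differs from $t(z)$ by at most $M^2\sum_{r>p}(e/4)^r\le M^{-60}$.

As long as $\|P(z)\|\le2$, Lemma 1 applies with $M^3$. For each real $t$ within $M^{-60}$ of $t(z)$, it gives a regular real zero within $3M^{-51}$ of $P(z)$. Real zeros have norm at most 1, so by continuity $\|P(z)\|<2$ on all of $[0,1/4]$.

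By uniqueness in the boxes, the zero over $t(z)$ depends continuously on $z$. It equals $u$ at $z=0$, so it stays on $C$. Since $t(z)$ increases strictly and $0\le t^+-t(1/4)\le M^{-60}$, the assertions follow. □

These bounds also show that the corrector converges quadratically. Thus $b$ bits of $u^+$ cost $\lesssim b+p$ bit operations, for $\log b\lesssim1$.

**Lemma 3** *Let $\theta(z)$ be a polynomial of degree at most $p$ with $\theta(0)=0$. Suppose that its coefficients, $B$ and $\varepsilon\in(0,1]$ are rationals of $\lesssim p$ bits. In $\lesssim p^2$ bit operations one can do one of the following for the coefficients of $w(t_0+\theta(z))$ up to order $p$:*

- *certify that one of them has norm greater than $B$ ("reject");*
- *certify that all have norm at most $B+2$, and compute them to within $\varepsilon$ ("accept").*

*Proof* Use Newton's iteration for power series [8], with $t=t_0+\theta(z)$ and $y$ standing for $1/J$:
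$$x\leftarrow x-y\operatorname{adj}(F_x)F,\qquad y\leftarrow y\,(2-J(t,x)\,y).$$
Each round doubles the number of correct terms, and we truncate to these terms. We reject as soon as a computed coefficient of $t$, $x$ or $y$ exceeds $B+1$.

By [4], a round is a division-free program with $\lesssim1$ operations. Its intermediate results are polynomials in the inputs, of degree and bitsize $\lesssim1$. Measure truncated series by the sum of the absolute values of their coefficients, which is a submultiplicative norm. Then every intermediate series has logarithmic norm $\lesssim p$, so each operation loses $\lesssim p$ bits of absolute accuracy. There are $\lesssim1$ operations in all. Fixed-point arithmetic with $\lesssim p$ bits therefore suffices, and each product of series costs $\lesssim p^2$ by fast integer multiplication. □

We use two known results about a complex polynomial $f$ of degree $e$.

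- If $f$ is monic, its roots have modulus at most $2^\gamma$ with $\gamma\ge1$, and $b\ge e\log e$, then $\tilde O(e^2\gamma+eb)$ bit operations yield dyadic numbers $z_j$ with $\|f-\prod_j(\xi-z_j)\|_1\le2^{-b}\|f\|_1$. This is due to Pan [19]; see [17, Corollary 1].
- If $\|f\|_1\le2^b$, then the values of $f$ at $O(e)$ points of the unit disc can be computed to within $2^{-b}$ in $\tilde O(e(e+b))$ bit operations [15].

**Lemma 4** *Let $f\in\mathbf Z[\xi]$ have degree at most $e$, where $e\ge1$, and let $T\ge4$ be an integer. Suppose that both have bitsize at most $b$. In $\tilde O(e(e+b))$ bit operations one can either certify that the set $\{\xi\in[0,1]:f(\xi)\le T\}$ is empty, or find an upper bound $\xi\in[0,1]$ for this set with $f(\xi)\le4T$.*

*Proof* The polynomial $f_1=\xi^{2e}+f-2T$ is monic, and its roots have modulus $2^{O(1+b/e)}$. Compute $\hat f_1=\prod_j(\xi-z_j)$ with $\|f_1-\hat f_1\|_1\le4^{-e}$. Take as candidates $1$ and those $\operatorname{Re}z_j$ that lie in $[0,1]$. Evaluate $f$ at the candidates to within 1. Return the largest candidate whose computed value is at most $3T$, and declare the set empty if there is none.

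Suppose that $f(\xi^*)\le T$, so that $f_1(\xi^*)\le-3$. If $f_1$ has no zero in $[\xi^*,1]$, then the candidate 1 qualifies. Otherwise let $\xi_0$ be such a zero, let $z_j$ be nearest to it, and put $r=|z_j-\xi_0|$. For $\xi\in[0,1]$ with $|\xi-\xi_0|\le r$, comparing linear factors gives
$$|\hat f_1(\xi)|\le4^e|\hat f_1(\xi_0)|\le1,$$
so $|f_1(\xi)|\le2$. Hence $\xi^*<\xi_0-r\le\operatorname{Re}z_j$. The candidate $\min(\operatorname{Re}z_j,1)$ is at least $\xi^*$ and has $f\le2T+2$, so it qualifies. □

To test a point $a$ with tolerance $\varepsilon$, take an approximation $\hat a$ within $\varepsilon$. Apply Lemma 4, after clearing denominators, to $\|\hat P(\xi/4)-\hat a\|_2^2$ with threshold $4(n+1)\varepsilon^2$. This has the required properties and costs $\lesssim p^2$.

Tameness consists of about $p$ polynomial inequalities in $\kappa$, and writing them all down would take about $p^3$ bits. The next lemma replaces them by one random inequality.

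**Lemma 5** *A number $\kappa_A$ satisfying (3) can be found in an expected $\lesssim p^2$ bit operations. The result always satisfies (3).*

*Proof* We first fix the scale. Write $w(t_0+\theta)=\sum_jc_j\theta^j$. Lemma 3 with $\theta=\rho_0z$ and $B=2M$ accepts $\rho_0=M^{-6}$ and rejects $\rho_0=4M$. Bisection on the exponent gives an accepted power of two $\rho_0$ such that $2\rho_0$ is rejected.

Suppose that $(A,\kappa)$ is $M$-tame and $\kappa>0$. Substitute $z=A^{-1}\ln(1+A\theta/\kappa)$ into its truncated series. The result agrees with $w(t_0+\theta)$ to order $p$, and it is bounded by $2M$ for $|\theta|\le\kappa/(4|A|)$. By Cauchy's estimate, $\|c_j\|(\kappa/(4|A|))^j\le2M$ for $j\le p$. Since $2\rho_0$ was rejected, it follows that $\kappa<\rho:=8p\rho_0$.

Compute approximations $\hat c_j$ of $c_j\rho^j$ to within $(2p)^{-p}/(p+1)$. They have $\lesssim p$ bits. Put $m=(n+2)(p+1)$, and let $\Gamma(\xi)\in\mathbf R^m$ list the coefficients of $z^0,\dots,z^p$ in
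$$\sum_{j\le p}\hat c_j\,\xi^jE_A(z)^j .$$
These coefficients of $E_A^j$ are at most $(2p)^p$, by Cauchy's estimate on $|z|=1/|A|$. So for $\xi\in[0,1]$, the vector $\Gamma(\xi)$ is within 1 of the coefficient vector of the pair $(A,\rho\xi)$.

Let $H$ be the least power of two above $450m^4$. Draw $\alpha,\beta$ independently and uniformly from $\{1,\dots,H\}^m$, and put
$$f=(\alpha\cdot\Gamma)^2+(\beta\cdot\Gamma)^2,\qquad T=2m^2H^2(M+1)^2 .$$
Every $\xi$ for which $(A,\rho\xi)$ is $M$-tame, including $\xi=0$, has $f(\xi)\le T$. Let $\xi$ be the number returned by Lemma 4, and check the pair $(A,\rho\xi)$ by Lemma 3 with $B=M^2-2$. If the pair is accepted, then $\kappa_A=\rho\xi$ satisfies (3). Otherwise draw again.

Next we bound the probability of acceptance. We claim that, with probability at least $1/2$,
$$f(\xi)\ge\|\Gamma(\xi)\|^2\quad\text{for all real }\xi. \tag{6}$$
Put $\varepsilon=1/(mH)$, and fix $j$ with $\Gamma_j\not\equiv0$. Cut the real line at the zeros of $\Gamma_j$, and wherever a nonconstant ratio $\Gamma_l/\Gamma_j$ takes a value in $\varepsilon\mathbf Z\cap[-1,1]$. This gives at most $9mp/\varepsilon$ cells, each a point or an open interval. In each cell that contains a point with $|\Gamma_j|=\|\Gamma\|>0$, let $g$ be the value of $\Gamma/\Gamma_j$ at one such point. Then $\|\Gamma/\Gamma_j-g\|\le\varepsilon$ throughout the cell.

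Since $g_j=1$, the probability that both $|\alpha\cdot g|\le2$ and $|\beta\cdot g|\le2$ is at most $25/H^2$. Summed over all $j$ and all cells, this is at most $225m^3p/H\le1/2$. Changing $g$ by $\varepsilon$ changes each scalar product by at most 1, which proves the claim.

If (6) holds, the returned pair has coefficients at most $2\sqrt T+1$. This is at most $M^2-2$, because $mH\le(N\log M)^{O(1)}$ and $M\ge2^{N^c}$. So the pair is accepted.

It remains to compute $\alpha\cdot\Gamma$ without expanding $\Gamma$; compare [7]. Treat the $n+2$ components of $w$ separately, and let $\alpha_0,\dots,\alpha_p$ be the weights for one component. With $a(s)=\sum_{r\le p}\alpha_rs^r/r!$, we have
$$\sum_{r\le p}\alpha_r\,[z^r]E_A^j=A^{-j}\,j!\sum_{k\le j}\frac{a(kA)}{k!}\,\frac{(-1)^{j-k}}{(j-k)!}.$$
After multiplication by $p!A^j$, these numbers are integers of $\lesssim p$ bits. All of them are obtained by one multipoint evaluation and one convolution, modulo a sufficiently large power of a prime exceeding $p$. This costs $\lesssim p^2$. Hence one trial costs $\lesssim p^2$. □

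### 2.3 The number of steps

We count the nodes of one run. They follow each other along $C$, and the run stops once a step returns to $u^0$. So only the last step can contain a node in its interior. Let $\mathbb D$ be the unit disc.

**Lemma 6** *Let $g$ be a holomorphic immersion of $\mathbb D$ into the regular complex zeros of $F$, with $\|g\|\le2$, which maps $(-1,1)$ into $C$ in the tracing direction. Suppose that each $V_i\circ g$ vanishes either identically or nowhere. For $L\ge3$, there are $O(n\log^3L)$ nodes $g(\zeta)$ with $\zeta\in[-\frac1{16},\frac1{16}]$ and $\|g'(\zeta)\|\ge e^{-L}$.*

*Proof* We count the nodes that use a fixed index $i$, assuming that there is one. Put $t(\zeta)=\pm g_i(\zeta)$. Since $g'$ is parallel to $V$, the derivative $t'$ has no zeros. It is positive on the real axis, and at least $e^{-L}/2$ at these nodes. Put $\psi=\ln t'$. We have $|t'|\le8$ for $|\zeta|<3/4$, so Harnack's inequality gives $|\psi'|=O(L)$ for $|\zeta|\le1/2$.

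The function $f=\psi'+\sqrt{-1}$ has modulus at least 1 on the real axis. By Jensen's formula, it has $O(\log L)$ zeros in $|\zeta|\le1/4$. For a node $g(\zeta_1)$, let $\delta$ be the minimum of $1/8$ and the distance from $\zeta_1$ to these zeros. Since $|f'|=O(L)$ on $|\zeta|\le1/4$, we have $1/\delta=O(L)$.

Harnack's inequality on $|\zeta-\zeta_1|<\delta$ gives $|f'/f|=O(\delta^{-1}\log L)$ on the disc of half that radius. Put $a=\psi'(\zeta_1)\in\mathbf R$ and $r=c'\delta/\log L$, with $c'$ a small absolute constant. Then
$$|\psi'(\zeta)-a|\le(|a|+1)/100\qquad\text{for }|\zeta-\zeta_1|\le r. \tag{7}$$
The function $\ln(K/|J\circ g|)$ is nonnegative and harmonic on $\mathbb D$. On $|\zeta|\le1/4$ it is at most $\frac53\cdot\frac{17}{15}<2$ times its value at $\zeta_1$. By (2),
$$\|(g,\,1/J\circ g)\|\le M\qquad\text{for }|\zeta|\le1/4. \tag{8}$$

We show that the step from $g(\zeta_1)$ advances $\zeta$ by at least a constant multiple of $r$. We use an elementary fact: if $|Z'/b-1|\le1/2$ on a disc of radius $R$, then $Z$ is injective, has Lipschitz constant at most $3|b|/2$, and covers the disc of radius $|b|R/2$ about its central value.

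*Case 1: $|a|r\le100$.* By (7), $|t'/t'(\zeta_1)-1|\le1/2$ for $|\zeta-\zeta_1|\le r/1000$. So by (8), $w$ is holomorphic and bounded by $M$ for $|t-t_0|<t'(\zeta_1)r/2000$. Hence $(1,\,t'(\zeta_1)r/4000)$ is $M$-tame. By (3), the step advances $\zeta$ by at least $r/24000$.

*Case 2: $|a|r>100$.* Now (7) gives $|\psi'/a-1|\le1/50$. Put
$$\zeta_2=\zeta_1-r\operatorname{sign}a,\qquad t_c=t(\zeta_2)-t'(\zeta_2)/a .$$
Let $|\zeta-\zeta_1|\le r/4$. Along the segment from $\zeta_2$ to $\zeta$, the function $\operatorname{Re}\psi$ increases at rate at least $|a|/2$. Integrating $(t-t'/a)'=t'(1-\psi'/a)$ along this segment gives
$$\left|t(\zeta)-t_c-\frac{t'(\zeta)}a\right|\le\frac{|t'(\zeta)|}{25|a|}.$$
Thus $Z=\ln\bigl((t-t_c)/(t_0-t_c)\bigr)$ is holomorphic for $|\zeta-\zeta_1|\le r/4$, with $|Z'/a-1|\le1/24$. It covers the disc of radius $|a|r/8$ about 0.

Take the signed power of two $A$ that has the sign of $a$ and satisfies $|a|r/16<|A|\le|a|r/8$. Put $\kappa=A(t_0-t_c)>0$. In the variable $z=Z/A$, we have $t=t_0+\kappa E_A(z)$. By (8), the series $w(t_0+\kappa E_A(z))$ converges and is bounded by $M$ on $|z|<1$. So $(A,\kappa)$ is $M$-tame. The point $z=1/4$ lies at least $r/96$ ahead of $\zeta_1$.

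If $|A|\le p$, the step reaches this point by (3). If $|A|>p$, then $|t-t_0|\le4$ on $|z|<1$ gives $|t_0-t_c|(e^{|A|}-1)\le4$. Hence $\kappa E_A(1/4)\le4e^{-3p/4}<M^{-7}$, and the step reaches the point by (5).

Finally, group the nodes into the $O(\log L)$ dyadic ranges of $\delta$. The nodes in one range lie in $O(\log L)$ intervals of length $O(\delta)$. Apart from the last node, their spacing is at least a constant multiple of $\delta/\log L$. So each range contains $O(\log^2L)$ nodes. □

The regular complex zeros form a complex manifold of dimension one. Since $C$ is connected, it lies on a single irreducible component $X$ of the complex zero set. This component is a curve, is invariant under conjugation, and has degree at most $D$ by Bézout's inequality. Let $\bar X$ be the normalization of its projective closure. We regard the regular zeros on $X$ as points of $\bar X$.

Call a function on $\bar X$ *small* if it is a quotient of integer polynomials of degree and bitsize $\lesssim1$. A small function has degree $\lesssim D$ on $\bar X$. The first step of the next proof is a form of the arithmetic Perron theorem [10], which we derive directly.

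**Lemma 7** *Let $g_1,g_2$ be small, with $g_2\not\equiv0$. Let $Z$ be the set of zeros $y\in\bar X$ of $g_2$ with $0<|g_1(y)|<1$.*

1. *For each $y\in Z$, we have $\log(1/|g_1(y)|)\lesssim D$.*
2. *If $g_1$ is not constant, then $\displaystyle\sum_{y\in Z}\operatorname{ord}_y(g_2)\,\log\frac1{|g_1(y)|}\lesssim D$.*

*Proof* Write $g_j=G_j/G_0$, with polynomials of degree at most $e\lesssim1$. Put $s=12D(e+n+1)$ and $s'=(n+1)(es+n+1)$. Consider the products
$$F^\alpha G_1^iG_2^jG_0^{s-i-j},\qquad i+j\le s,\quad \sum_l\alpha_ld_l\le s'.$$
Their number is at least $s^2s'^{\,n}/(2\,n!\,D)$. They lie in the space of polynomials of degree at most $es+s'$, whose dimension is at most $3s'^{\,n+1}/(n+1)!$. The first number is at least twice the second, and the products have bitsize $\lesssim D$.

By Siegel's lemma [6, §2.9], a homogeneous integer linear system with $U$ unknowns, at most $U/2$ equations and coefficients at most $H$ has a nonzero integer solution bounded by $UH$. We obtain an identity of rational functions
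$$\sum_\alpha F^\alpha\,\Psi_\alpha(g_1,g_2)=0,$$
where the $\Psi_\alpha\in\mathbf Z[a,b]$ are not all zero and have $\log\|\Psi_\alpha\|_1\lesssim D$.

Choose $\alpha$ with $\Psi=\Psi_\alpha\ne0$ and $|\alpha|$ minimal. Near a regular point of $X$ with $G_0\ne0$, the $F_l$ are part of a coordinate system. Applying $\partial^\alpha$ in these coordinates at $F=0$ gives $\Psi(g_1,g_2)=0$ on $X$. Since $g_2\not\equiv0$, we may divide by a power of $b$ and assume that $\Psi(a,0)\not\equiv0$.

The lowest nonzero coefficient of $\Psi(a,0)$ is an integer. So Jensen's formula gives
$$\sum\log(1/|a|)\le\log\|\Psi\|_1\lesssim D, \tag{9}$$
where the sum runs over the roots of $\Psi(a,0)$ with $0<|a|<1$, counted with multiplicity. This proves the first assertion.

For the second, suppose first that $(g_1,g_2)$ maps $\bar X$ birationally onto a plane curve. The equation of that curve divides $\Psi$. Its intersection number with the line $b=0$ at $(a,0)$ is the sum of $\operatorname{ord}_yg_2$ over the points $y$ above $(a,0)$. The assertion then follows from (9).

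In general, replace $g_2$ by $g_2\ell/\ell_0$, with affine forms $\ell_0,\ell$ chosen as follows. At each zero of $g_2$, both forms have the least order possible for an affine form, so the orders of these zeros are unchanged. In addition, $g_2\ell/\ell_0$ takes distinct values on one fixed generic fibre of $g_1$, which makes the map birational. Each of these $\lesssim D^2$ conditions excludes a proper linear subspace of coefficient vectors. Hence $\ell_0$, and then $\ell$, can be chosen with integer coefficients of $\lesssim1$ bits. □

The small function $Q=\sum_iV_i^2/(16K^2)$ equals $4^{-\lambda}$ on $C$. Apply Lemma 7(1) with $g_1=Q$, taking for $g_2$ either the polynomial that defines an admissible point or $\nabla Q\cdot V$. This gives an absolute constant $c_1$ such that $\Delta=DN^{c_1}\ge\log K$ satisfies
$$\lambda\le\Delta\ \text{ at all admissible points of }C\text{ and all critical points of }\lambda|_C. \tag{10}$$
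If $Q$ is constant on $X$, then (10) follows from the bound at $u^0$.

We now construct discs to which Lemma 6 applies. They are used only in the analysis. Let $G$ be the polynomial that defines $u^0$, and put
$$W=2^{-N^{c_2}}\,G\prod_{V_i\not\equiv0\text{ on }X}V_i\ \prod_{j=0}^n(u_j^3-8).$$
Choose the integer $c_2$ so that $|W|\le\|V\|_2/(4K)$ for $\|u\|\le3$. The function $W$ is small and has real coefficients. It is not constant on $\bar X$, because it vanishes at $u^0$ and none of its factors vanishes identically.

Fix $q\ge1$ and put $\Omega^+=\{y\in\bar X:|W(y)|<2^{-q}\}$. Let $S$ be the set of points of $\Omega^+$ with $W\ne0$ that lie at infinity or are critical points of $W$. Write $e_y$ for the local degree of $W$ at $y$, and put
$$\Omega=\Omega^+\setminus\bigl(S\cup W^{-1}(0)\bigr),\qquad k=\sum_{y\in S}e_y,\qquad h=\ln\frac{2^{-q}}{|W|}.$$
All points of $\Omega$ are regular zeros. We call the removed points *punctures*. Give each component of $\Omega$ its complete metric of curvature $-1$.

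**Lemma 8** *We have $k\lesssim D/q$. The components of $\Omega$ have nonpositive Euler characteristics, with sum $-k$. The set $\{h>q/4\}$ has hyperbolic area $\lesssim D/q$.*

*Proof* Choose a small linear form $\ell$ that has a pole at every point at infinity and satisfies $d\ell\ne0$ at the other points of $S$. As before, this excludes only $\lesssim D$ proper subspaces. The small function $dW/d\ell=(\nabla W\cdot V)/(\nabla\ell\cdot V)$ has order $e_y-1\ge e_y/2$ at the finite points of $S$, and order at least $e_y+1$ at the others. Lemma 7(2) with $g_1=W$ gives $kq\lesssim D$.

The statement on Euler characteristics is the Riemann–Hurwitz formula for the proper map $W$ from $\Omega\cup S$ to a punctured disc.

Let $ds_0=|dW|/(|W|h)$ be the pullback of the hyperbolic metric of that punctured disc, and write the metric of $\Omega$ as $e^\varphi ds_0$. The Schwarz–Pick lemma gives $\varphi\ge0$. Choose $0<s_1<s_2$ with $h(S)\subset(s_1,s_2)$. Outside this range of $h$, the map $W$ is an unbranched covering. Comparison with a strip and with a half-plane in the variable $\ln W$ gives
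$$e^\varphi\le\frac{\pi h/s_1}{\sin(\pi h/s_1)}\quad(h<s_1),\qquad e^\varphi\le\frac h{h-s_2}\quad(h>s_2).$$
So the function $I(s)=\int_{h=s}\varphi\,|d\arg W|\ge0$ tends to zero as $s\to0$ and as $s\to\infty$.

Let $\nu$ and $\nu_0$ be the area measures of the two metrics. Both metrics have curvature $-1$, so the Laplacian of $\varphi$ on $\Omega$ is $\nu-\nu_0\ge0$. At $y\in S$, the metric of $\Omega$ has a cusp. In a suitable local coordinate, $\varphi$ equals $-e_y\ln|\zeta|-\ln\ln(1/|\zeta|)$ plus a smooth function. Its Laplacian therefore has the point mass $-2\pi e_y$ at $y$. For $s<s_1$ and $s'>s_2$, Green's formula gives
$$(\nu-\nu_0)\{s<h<s'\}=2\pi k+I'(s')-I'(s).$$
Let $s\to0$ through points with $I'(s)\ge0$, and let $s'\to\infty$ through points with $I'(s')\le0$. This gives $(\nu-\nu_0)(\Omega)\le2\pi k$. Finally, $\nu_0\{h>q/4\}=8\pi\deg(W)/q\lesssim D/q$. □

**Lemma 9** *For every $q\ge1$, the number of nodes with $\lambda\ge2q$ is $\lesssim D/q$.*

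*Proof* We may assume $q\le\Delta$, so that $1\lesssim D/q$. In this proof, "node" means a node with $\lambda\ge2q$.

*Components.* The set $C_q=\{u\in C:\lambda(u)\ge2q\}$ lies in $\Omega^+$. It has at most two noncompact components, and at most one component if $Q$ is constant. If $Q$ is not constant, each compact component contains a zero of $\nabla Q\cdot V$ with $0<Q\le16^{-q}$. By Lemma 7(2), $C_q$ has $\lesssim D/q$ components. So it meets $\lesssim D/q$ components of $\Omega^+$, and we discard the others. A component of $\Omega$ with Euler characteristic $\chi$ has at most $2+|\chi|$ punctures. By Lemma 8, $\lesssim D/q$ punctures remain.

*Nodes near punctures.* Let $\bar M=2^{O(\Delta)}$ bound all values of $M$. At a node, consider the complex graph over $|t-t_0|<\bar M^{-20}$ given by Lemma 1. It stays within $\bar M^{-17}$ of the node. On it, $|W|<2\cdot2^{-2q}$, so it lies in $\Omega^+$.

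If two such graphs contain the same puncture, Lemma 1 joins their nodes by an arc of $C$ of diameter at most $\bar M^{-13}$. By (5), these can only be the first and the last node. So $\lesssim D/q$ nodes have a puncture on their graph, and we discard them.

*Discs at the remaining nodes.* For a remaining node $y$, let $g_y:\mathbb D\to\Omega$ be a universal covering of its component, with $g_y(0)=y$. Conjugation is an isometry of $\Omega$, and its fixed set is a union of geodesics. We can therefore make the real diameter run along this set in the tracing direction. The Schwarz lemma, applied to the graph at $y$, gives
$$\|g_y'(0)\|\ge\bar M^{-20}. \tag{11}$$

Each coordinate of $g_y$ omits the cube roots of 8 and has modulus at most 1 at the origin. By Montel's theorem, there is an absolute constant $r_0\in(0,1)$ such that $\|g_y\|\le2$ on $|\zeta|\le r_0$. Since $W\ne0$ on $\Omega$, Lemma 6 applies to $g_y(r_0\zeta)$. By (11), its derivative is at least $e^{-O(\Delta)}$ at every remaining node. Consequently:

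(∗) A segment of the fixed set of hyperbolic length at most $r_0/16$ contains $O(n\log^3\Delta)\lesssim1$ remaining nodes.

Let $\iota$ be the injectivity radius at $y$. Some nontrivial deck transformation moves $0$ by the distance $2\iota$. Its powers give $\lfloor r_0/(2\iota)\rfloor$ zeros of $g_y-g_y(0)$ in $0<|\zeta|\le r_0/2$. By Jensen's formula,
$$\|g_y'(0)\|\le(4/r_0)\,2^{-\lfloor r_0/(2\iota)\rfloor}.$$
Together with (11), this gives
$$1/\iota=O(\Delta). \tag{12}$$

*The thick part.* Fix an absolute constant $\mu<r_0/32$ that is small enough for the thick-thin decomposition [3, Chapter D]. Among the remaining nodes with $\iota\ge\mu$, choose a maximal subset whose mutual distances are at least $\mu$. The balls of radius $\mu/2$ about the chosen nodes are embedded and disjoint. We have $h\ge q\ln2$ at a node, and $\ln h$ is 1-Lipschitz because $\varphi\ge0$. So these balls lie in $\{h>q/4\}$, and by Lemma 8 there are $\lesssim D/q$ of them.

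The open balls of radius $\mu$ about the chosen nodes contain all remaining nodes with $\iota\ge\mu$. In each of these balls, conjugation is a reflection, so its fixed set is one diameter. By (∗), the thick part contains $\lesssim D/q$ remaining nodes.

*The thin part.* The set $\{\iota<\mu\}$ is a disjoint union of rotationally symmetric collars and cusp neighbourhoods, no two of which are homotopic. A component of $\Omega$ contains at most $\max(1,3|\chi|)$ of them, so there are $\lesssim D/q$ in all.

If one of them contains a node, conjugation acts on it as an orientation-reversing isometry. The fixed set is then either the core geodesic, of length less than $2\mu$, or two radial geodesics. Along a radial geodesic with a suitable arclength parameter $\sigma$, the quantity $\sinh\iota$ is proportional to $\cosh\sigma$ in a collar, and to $e^\sigma$ in a cusp. By (12), the remaining nodes lie on at most four segments of length $O(\log\Delta)$. By (∗), each collar or cusp contains $\lesssim1$ of them. This completes the count. □

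### 2.4 The main theorem

**Theorem 1** *Let $F$ consist of $n$ integer polynomials in $n+1$ unknowns, with Bézout number $D$ and size bound $N$, and let $u^0,u^*$ be admissible. Apply Algorithm 1 after the normalization of Section 2.1. It terminates with probability one, and the following assertions hold.*

1. *No curve-jumping occurs. The printed arcs are within Fréchet distance $2^{-N}$ of consecutive pieces of the solution curve $C$ through $u^0$. If $C$ is closed, the pieces cover it. Otherwise they cover all of $C$ except two tails, which contain no admissible point and along which $\lambda$ increases monotonically to infinity.*
2. *The algorithm decides correctly whether $u^*\in C$. In particular, if zero is a regular value of the original real map $F$, it decides whether $u^0$ and $u^*$ are connected in $F^{-1}(0)$.*
3. *The number of steps and the sum of their orders are at most $DN^{O(1)}$.*
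4. *The expected number of bit operations is at most*
$$D\,\Lambda\,N^{O(1)}\le D^2N^{O(1)},$$
*where $\Lambda$ is the largest value of $\lambda$ at a node.*

*Proof* Apply Lemma 9, to any finite part of a run, with $q=1,2,4,\dots$. There are $O(\log\Delta)$ relevant values of $q$, and for each of them the nodes with $2q\le\lambda<4q$ contribute $\lesssim D$ to $\sum\lambda$. By (1), $p\lesssim\lambda$. Hence
$$\sum_{\text{nodes}}p\lesssim D .$$
This bound holds for all outcomes of the random choices, and it proves assertion 3.

By Lemmas 3–5 and the remark after Lemma 2, the expected cost of a step, given the earlier ones, is $\lesssim p^2$. This includes the corrector, whose cost we share between the two adjacent steps. We have $\sum p^2\lesssim D\Lambda$ and $\Lambda\le\Delta+2\lesssim D$. This proves termination and assertion 4. If $\Lambda$ varies with the random choices, the first bound is read with its largest possible value.

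By Lemma 2, every step stays on $C$. Suppose that a run stops at a point with $\lambda>\Delta$. By (10), $\lambda(u^0)\le\Delta$, and $\lambda|_C$ has no critical point above the level $\Delta$. So $\lambda$ increases on the whole remaining tail. Hence $C$ is not closed, and the tail contains no admissible point. Moreover, $\lambda\to\infty$ on the tail, since the sublevel sets of $\lambda$ on $C$ are compact.

Suppose instead that the test of $u^0$ succeeds. By Lemmas 1 and 2, $u^0$ is joined to the current piece by an arc of $C$ of diameter at most $M^{-39}$. If $u^0$ lay just behind the current node, this short arc would contain the whole first step. Then $\lambda(u^0)\le\lambda(u)+1$, so the first step used a parameter at most $16M$. By (5), its length was at least $(16M)^{-7}>M^{-39}$, a contradiction.

Thus $u^0$ lies on the current piece or just beyond its end, and $C$ is closed. In the latter case we add the short arc to the last piece, which remains within $M^{-38}\le2^{-N}$ of the printed arc. This proves assertion 1.

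If $u^*\in C$, then $u^*$ lies on one of the pieces. It is then within $M^{-38}$ of a printed arc, and its test succeeds. Conversely, a successful test places the real zero $u^*$ in one of the boxes of Lemma 2, and therefore on $C$. This proves assertion 2. □

## 3 Examples

The following examples are exact. We report no numerical experiments.

**Example 1** We modify the concentric circles of [23]. In the unknowns $x,y,z_1,\dots,z_m$, consider
$$2z_1=1,\qquad z_{j+1}=z_j^2\quad(1\le j<m),\qquad (x^2+y^2-1)(x^2+y^2-1-z_m)=0 .$$
Here $D=2^{m+1}$, $N=O(m)$ and $z_m=\varepsilon=2^{-D/4}$. The zero set consists of two regular circles, of radii $1$ and $\sqrt{1+\varepsilon}$.

A corrector sphere of diameter $h$ based on the inner circle reaches beyond radius $1+h/2$. It therefore meets the outer circle whenever $h\ge\varepsilon$, so the granularity is at most $\varepsilon$. With steplengths below the granularity, the Euler-sphere method needs more than $2^{D/4}$ steps. Algorithm 1 traces the inner circle in an expected $D^2m^{O(1)}$ bit operations.

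**Example 2** Consider
$$u_0^2+u_1^2=1,\qquad u_{j+1}=2u_j^2-1\quad(1\le j<n).$$
Here $D=2^n$, and the zero set is one closed curve, with $u_1=\cos s$ and $u_n=\cos(2^{n-1}s)$. After normalization to the sphere, the coordinate $u_n$ alternates $D$ times between values of opposite sign and modulus at least $1/\sqrt{n+2}$.

Take any chain of polynomial arcs of degrees $p_k$ that follows the curve in order, with error less than $1/\sqrt{n+2}$. Along it, $u_n$ changes sign at least $D$ times. An arc accounts for at most $p_k$ changes and a junction for at most one, so $\sum(p_k+1)\ge D$. Hence the bound on the sum of the orders in Theorem 1 is optimal up to $N^{O(1)}$.

Before normalization, this curve lies in the unit cube and has $\|V\|_2\ge2$. So $\Lambda\lesssim1$, and the bit cost $DN^{O(1)}$ on this example is optimal in the same sense.

## 4 Conclusion

For integer polynomial systems, neither close curves nor sharp turns force a continuation method to take exponentially many steps in the Bézout number. High order and high precision separate close curves, and the exponential predictor crosses sharp turns quickly. Lemma 9 shows that only about $D/q$ steps need $q$ bits of precision. A regular real solution curve can therefore be traced without curve-jumping in an expected $D^2N^{O(1)}$ bit operations.

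The method does not find initial points on other curves or pass through singular points, and we have not optimized the exponent of $N$. We do not know whether the worst-case bit cost can be made linear in $D$.
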